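# THE QUICKEST FLOW PROBLEM WITH LOAD-DEPENDENT TRANSIT TIMES IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with fixed transit times, a quickest $s$-$t$-flow can be found in strongly polynomial time. Köhler and Skutella introduced a model in which the speed on an arc depends on the amount of flow currently on it. They gave a $(2+\varepsilon)$-approximation algorithm for the quickest flow problem in this model and proved that it is NP-hard.

We show that the problem is undecidable: no algorithm can tell whether a given demand can be sent within a given finite time horizon. This holds for one fixed acyclic digraph, with fixed demand and time horizon, in which every transit time is either constant or a convex function $\tau^0\max\{1,x/\kappa\}$ of the flow rate $x$. As in the known NP-hardness proofs, some arcs are uncapacitated and may receive flow in packets. There is also a single instance of this kind, with rational data, in which quickest flows exist but none of them is computable. On the other hand, for finite, continuous, semialgebraic transit time functions, the optimal time horizon can be computed to any prescribed precision. For such functions the decision problem is therefore exactly as hard as the complement of the halting problem.

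**Key words.** network flow, flow over time, congestion, traffic routing, undecidability

**AMS subject classifications.** 90B10, 90B20, 90C35, 90C60, 03D35

## 1. Introduction.

Traffic in a road network varies over time, and the time needed to traverse a road depends on how crowded it is. Network flow theory copes well with the first of these phenomena. As long as transit times are fixed, quickest flows have a simple structure and can be computed efficiently.

The combination of both phenomena is much less well understood. Approximation algorithms and NP-hardness results are available, but they leave a more basic question open. Can an optimal flow be computed at all, given unlimited running time? The aim of this paper is to answer this question for the model of Köhler and Skutella [15]. The answer is negative.

**Problem definition and notation.** We are given a directed network $G=(V,E)$ with a source $s$, a sink $t$, and a demand $D>0$. No arc enters $s$ or leaves $t$. An arc $e$ has a capacity $u_e\in(0,\infty]$, which bounds its inflow rate, and a transit time function $\hat\tau_e$. The *load* of an arc is the amount of flow on it. While the load is $y$, all flow on the arc advances at speed $1/\hat\tau_e(y)$, where the arc has length one. Flow may wait at nodes.

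We write $T^*$ for the infimum of all time horizons within which $D$ units can be sent from $s$ to $t$. A flow attaining $T^*$ is a *quickest flow*. We study the following decision problem.

QUICKEST FLOW

*Given:* A network as above, a rational demand $D$, and a rational time horizon $T$.

*Question:* Is $T^*\leqslant T$?

**Existing models and results.** For fixed transit times, Ford and Fulkerson [9] obtain a maximum flow over time by repeating a static flow. Quickest flows can be computed in strongly polynomial time [4], even with several sources and sinks [13]. Costs or multiple commodities lead to NP-hard problems [11, 14], which admit fully polynomial-time approximation schemes [8]. Such a scheme also exists when transit times depend on the inflow rate [12]. For fixed transit times with hard bounds on the load, see Melkonian [17] and Dressler and Skutella [7]. Bläsius, Feilhauer, and Westenfelder [2] prove NP-hardness for time-dependent capacities and transit times.

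For load-dependent transit times, Köhler and Skutella [15] show that a temporally repeated flow needs at most twice the optimal time. They also prove strong NP-hardness and APX-hardness, using uncapacitated arcs and transit times that jump to infinity. Baumann and Köhler [1] approximate earliest arrival flows in this model. To our knowledge, no exact algorithm of any running time has been given, and none has been ruled out.

**Results on undecidability.** The stability of multiclass queueing networks is undecidable [10]. That question concerns an infinite time horizon, in which there is room for an arbitrarily long computation. We are not aware of an earlier undecidability result for optimizing a flow in a finite network within a finite time horizon.

We use several known ideas from outside network flow theory. Threshold and boundedness questions for products of matrices are undecidable [3, 18], and the encoding of polynomial values by matrix products is standard [21]. Daubechies and Lagarias [5] represent solutions of two-scale equations by matrix products indexed by the digits of the argument. Recursively inseparable sets are a classical tool for constructing problems without computable solutions; see, e.g., Pour-El and Richards [19].

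**New results.** We prove that QUICKEST FLOW is undecidable (Theorem 4.2). The digraph, the demand, and the time horizon can be fixed, and every $s$-$t$-path has six arcs. All nonconstant transit time functions are scaled copies of one *two-regime law*. Such a law has a range of constant speed, after which the speed drops; see Definition 2.1. An example is the static transit time $\max\{1,x\}$, which is finite, nondecreasing, and convex. The arcs with nonconstant transit times, and some others, are uncapacitated.

We then construct a single instance of this kind in which no quickest flow is computable (Theorem 4.3). Thus the structure theorem of Ford and Fulkerson has no counterpart in this model, for any class of flows that an algorithm can evaluate.

These results are complemented by an upper bound. For finite, continuous, semialgebraic transit time functions, $T^*$ can be approximated arbitrarily well in finite time (Corollary 2.4). Hence QUICKEST FLOW is $\Pi_1$-complete for these functions, that is, many-one equivalent to the complement of the halting problem.

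The proofs rest on the observation that congested arcs can store and rescale *functions*. Two arcs with a common supply can carry the rates $1+\xi$ and $1-\xi$ for an arbitrary function $\xi$ with $|\xi|\leqslant1$. If their loads are forced to stay constant, every unit that leaves is replaced at once, and $\xi$ is repeated. If additional flow slows the arcs down, $\xi$ comes out stretched in time. A finite network can therefore require that a magnified part of a function be a linear image of the whole function. This places infinitely many conditions into one time interval.

The main difficulty is to enforce this behavior with a single commodity that may wait at any node. We use the throughput identity and the concavity argument underlying the lower bound in [15, Lemma 2.3], and exploit the case of equality.

Section 2 describes the model and proves the upper bound. In section 3 we show how to express functional equations by networks. The two negative results are derived in section 4.

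## 2. The model of load-dependent transit times.

**2.1. Description of the model.** Throughout, each function $\hat\tau_e:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. In [15] it is derived from a static transit time $\tau_e(x)$, a function of the flow rate, by setting $\hat\tau_e(x\tau_e(x))=\tau_e(x)$.

Let $A_e(\theta)$ and $B_e(\theta)$ denote the amounts of flow that have entered and left arc $e$ by time $\theta$. These functions are bounded, nondecreasing, right-continuous, and zero for $\theta<0$. If $u_e$ is finite, $A_e$ must be Lipschitz with constant $u_e$. On an uncapacitated arc, $A_e$ may jump. Such *packets* are also used in [15, sections 3.3 and 4], and Corollary 2.4 shows that they do not affect $T^*$.

The load is $\ell_e=A_e-B_e\geqslant0$. It is helpful to think of the arc as a conveyor belt that has advanced by $\pi_e(\theta)$ at time $\theta$. The dynamics are

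$$\pi_e(\theta)=\int_0^\theta\frac{d\nu}{\hat\tau_e(\ell_e(\nu))},\qquad B_e(\theta)=A_e\big(\pi_e^{-1}(\pi_e(\theta)-1)\big).\tag{1}$$

For Lipschitz $A_e$, a solution of (1) exists by Peano's theorem, applied on consecutive intervals of length $\hat\tau_e(0)$. We shall not need uniqueness.

No unit of flow traverses the arc in less than $\hat\tau_e(0)$ time, and each unit covers distance one. Hence

$$B_e(\theta)\leqslant A_e\big(\theta-\hat\tau_e(0)\big),\qquad A_e(\infty)=\int\frac{\ell_e(\theta)}{\hat\tau_e(\ell_e(\theta))}\,d\theta.\tag{2}$$

The second relation is the throughput identity of [15, (4)].

A *flow of value $D$ with time horizon $T$* consists of solutions of (1) for all arcs, subject to the following conditions.

(i) At each node other than $s$ and $t$, the cumulative outflow never exceeds the cumulative inflow, and the two are equal at time $T$.

(ii) $B_e(T)=A_e(\infty)$ for all $e\in E$.

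(iii) The total inflow into $t$ is $D$.

Such a flow also has every larger time horizon.

DEFINITION 2.1. *A continuous, nondecreasing function $\hat\tau$ is a* two-regime law *if it has the following properties, where $g(y):=y/\hat\tau(y)$.*

(a) *$\hat\tau(y)=1$ for $y\leqslant1$, and there is a $\beta<1$ with $g(y)\leqslant1+\beta(y-1)$ for $y\geqslant1$.*

(b) *There are a rational $Y>1$ and a $\mu\in(0,1]$ such that $r:=\hat\tau(Y)$ is an integer, $r\geqslant2$, and $g(y)<g(Y)+\mu(y-Y)$ for all $y\neq Y$.*

*An arc* follows *the law with free-flow time $\tau^0$ and threshold $b$ if $\hat\tau_e(y)=\tau^0\hat\tau(y/b)$.*

The static transit time $\max\{1,x\}$ gives $\hat\tau(y)=\max\{1,\sqrt y\}$. Here one may take $\beta=1/2$, $Y=4$, $r=2$, and $\mu=1/4$. The arcs following this law are those with $\tau_e(x)=\tau^0\max\{1,x/\kappa\}$, where $\kappa=b/\tau^0$.

Another example is the queueing-type function $\max\{1,1/(2-x)\}$ on $[0,2)$. It gives $\hat\tau(y)=\max\{1,(1+y)/2\}$, with $\beta=1/2$, $Y=3$, $r=2$, and $\mu=1/8$. Both examples satisfy the monotonicity and convexity assumptions of [15].

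**2.2. Basic results and observations.** Let $\tau_{\min}>0$ be a rational lower bound on all values $\hat\tau_e(0)$. We assume that $t$ can be reached from $s$, so that $T^*$ is finite.

LEMMA 2.2. *A quickest flow exists.*

*Proof.* Take flows whose time horizons $T_n$ decrease to $T^*$. All loads are at most $D$. Hence the functions $\pi_e$ and their inverses are uniformly Lipschitz, and (2) gives $A_e(\infty)\leqslant DT_1/\tau_{\min}$.

By the theorems of Arzelà–Ascoli and Helly, there is a subsequence along which each $\pi_e$ converges locally uniformly, and each $A_e$ and $B_e$ converges to a right-continuous limit outside a countable set. The first equation in (1) passes to the limit by dominated convergence. The second equation and the inequalities in (i) hold outside a countable set, and thus everywhere by right-continuity. Capacities are preserved. Finally, the equations in (i)–(iii) hold for every time horizon greater than $T^*$, and hence for $T^*$. ∎

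Next we discretize time. For rational $T,\varepsilon>0$, let $h:=\varepsilon\tau_{\min}/3$ and $J:=\lfloor(1+\varepsilon)T/h\rfloor$. *Cell* $i$ is the interval $[ih,(i+1)h)$.

For $0\leqslant i<j\leqslant J$, a variable $x_{eij}\geqslant0$ represents flow that enters $e$ during cell $i$ and is due to have left by time $jh$. Put $y_{ec}:=\sum_{i\leqslant c<j}x_{eij}$. The system $S(T,\varepsilon)$ consists of the following constraints.

(S1) $\sum_jx_{eij}\leqslant u_eh$ for all $e$ and $i$.

(S2) If $x_{eij}>0$, then $\sum_{c=i+1}^{j-1}h/\hat\tau_e(y_{ec})\geqslant1$.

(S3) For each node $v\neq s,t$ and each $c\leqslant J$, the sum of the $x_{eij}$ with $e$ leaving $v$ and $i\leqslant c$ is at most the sum of those with $e$ entering $v$ and $j\leqslant c$. Equality holds for $c=J$.

(S4) The variables of the arcs entering $t$ sum to $D$.

LEMMA 2.3. *If $T^*\leqslant T$, then $S(T,\varepsilon)$ is solvable. If $S(T,\varepsilon)$ is solvable, then there is a flow of value $D$ with time horizon $(1+\varepsilon)T$ whose inflow rates are piecewise constant.*

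*Proof.* Take a flow with time horizon $T$, which exists by Lemma 2.2. Assign a unit that enters $e$ at time $\nu$ and leaves at time $\nu'$ to the indices

$$i=\lceil(1+\varepsilon)\nu/h\rceil,\qquad j=\lfloor(1+\varepsilon)\nu'/h\rfloor.$$

Then $i<j$, because $\nu'-\nu\geqslant\tau_{\min}$. Constraints (S1), (S3), and (S4) are inherited from the flow.

Every unit counted in $y_{ec}$ is on the arc at all times $\theta$ for which $(1+\varepsilon)\theta$ lies in cell $c$. Thus $y_{ec}\leqslant\ell_e(\theta)$ at these times. The cells $i+1,\dots,j-1$ cover the interval $[(1+\varepsilon)\nu,(1+\varepsilon)\nu']$ except for a length of at most $3h$. The sum in (S2) is therefore at least $1+\varepsilon-3h/\tau_{\min}=1$.

Conversely, given a solution, send $x_{eij}$ into $e$ at a constant rate during cell $i$. Suppose that all flow due by time $ch$ has left on time. Then the load in each cell $c'\leqslant c$ is at most $y_{ec'}$. By (S2), the flow due at time $(c+1)h$ leaves on time as well. By induction all flow is on time, and (S1), (S3), and (S4) give feasibility. ∎

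We call a function *semialgebraic* if its graph is given by a Boolean combination of polynomial inequalities with rational coefficients.

COROLLARY 2.4. *The value $T^*$ is nondecreasing in $D$, and it does not change if only piecewise constant inflow rates are admitted. For rational capacities and demand and semialgebraic functions $\hat\tau_e$, it can be computed to any precision, and the "no"-instances of* QUICKEST FLOW *are recursively enumerable.*

*Proof.* The first two claims follow from Lemma 2.3 for $\varepsilon\to0$, since a solution of $S(T,\varepsilon)$ can be scaled down to a smaller demand.

In the semialgebraic case, solvability of $S(T,\varepsilon)$ is decidable by Tarski's theorem that the first-order theory of the real numbers is decidable [22]. The first multiple $T$ of $\varepsilon$ for which the system is solvable satisfies $T-\varepsilon\leqslant T^*\leqslant(1+\varepsilon)T$. Moreover, $T^*>T$ holds if and only if $S(T,1/n)$ is unsolvable for some positive integer $n$. ∎

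## 3. Expressing functional equations by networks.

From now on we fix a two-regime law $\hat\tau$, together with $g$, $\beta$, $Y$, $r$, and $\mu$.

**3.1. A related system of equations.** A *signal* is a measurable function $\xi:[0,1)\to[-1,1]$ with integral zero. Let $\omega$ be the signal that equals $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$.

A *signal system* is a finite set of equations for unknown signals $\xi_1,\xi_2,\dots$. The equations are required to hold almost everywhere and are of three types.

(P) $\xi_i=\lambda\omega$, with a rational *parameter* $\lambda\in[-1/2,1/2]$.

(L) $\sum_{i\in I}\xi_i=\sum_{i\in I'}\xi_i$, for disjoint index sets $I,I'$ that are not both empty.

(Z) $\xi_j(\theta)=\frac1r\,\xi_i\big(\frac{c+\theta}{r}\big)$, with $i\neq j$ and $c\in\{0,\dots,r-1\}$.

Each unknown occurs in at most one equation of type (Z). The *shape* of a system is the system without the values of its parameters.

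*Observation* 3.1. Let $q$ be a power of $r$. Consider finitely many homogeneous linear equations with rational coefficients in functions of the forms $\xi_i(\theta)$, $\xi_i((c+\theta)/q)$ with $c\in\{0,\dots,q-1\}$, and $\lambda\omega(\theta)$ with parameters $\lambda$ as in (P). There is a signal system with additional unknowns, whose shape does not depend on the parameters, such that:

(a) each of its solutions satisfies the given equations;

(b) any signals that satisfy the given equations, and have integral zero over every interval $[c/q,(c+1)/q)$, can be extended to a solution.

*Proof.* Equations of type (L) provide any number of copies of an unknown. Write $c$ with $\log_rq$ digits in base $r$. Apply (Z) once for each digit, starting with the leading one and using a fresh copy each time. This produces an unknown equal to $\xi_i((c+\theta)/q)/q$. In the situation of (b), all functions in this chain are signals.

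The functions $\lambda\omega$ are provided by (P). Finally, clear denominators in each given equation and replace an integer multiple of an unknown by a sum of distinct copies. This gives an equation of type (L). ∎

**3.2. Construction of the network.** Let a signal system be given. Let $\zeta$ be the number of its equations of type (Z). Let $N$ be $r+1$ plus the number of its other equations, and put $H:=N+1$. For $p=1,\dots,N$, *slot* $p$ is the interval $[p,p+1)$.

*Pairs.* A *pair* consists of two uncapacitated arcs with a common tail and distinct heads. Both follow the law with free-flow time $1$ and threshold $1$. We introduce a *memory pair* $e_i^+,e_i^-$ for each unknown $\xi_i$ and a *zoom pair* for each equation of type (Z). Different pairs are node-disjoint.

*Terminals.* The pairs are filled and emptied by *terminals*. A terminal $v$ has an amount $b_v>0$ and a window $[a_v,a_v']\subseteq[0,H]$. Its *rate* is $b_v/(a_v'-a_v)$. If $a_v=a_v'$, the rate is infinite and we speak of a *packet terminal*. The *schedule* $R_v(\theta)$ is zero for $\theta<a_v$, equals $b_v$ for $\theta\geqslant a_v'$, and is linear in between.

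Each memory pair has one supply terminal, with window $[0,N]$ and rate $2$. Each zoom pair has three supply terminals:

- one with window $[0,1]$ and rate $2$;
- a packet terminal of amount $2(Y-1)$ at time $1$;
- one with window $[1,r+1]$ and rate $2/r$.

Each zoom pair also has a packet demand terminal of amount $2(Y-1)$ at time $r+1$, which serves both of its arcs.

The remaining demand terminals encode the equations. Memory arcs are *active* in all slots, with *nominal rate* $1$. Zoom arcs are active in slots $1,\dots,r$ with nominal rate $1/r$, and in slot $r+1$ with nominal rate $1$. In each slot we partition the active arcs into *groups*. Each equation of type (L) or (P) is given its own slot $p>r+1$.

- For an equation (Z) with zoom pair $z^+,z^-$, the sets $\{z^+,e_j^-\}$ and $\{z^-,e_j^+\}$ are groups in slot $c+1$. The sets $\{z^+,e_i^-\}$ and $\{z^-,e_i^+\}$ are groups in slot $r+1$.
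- In the slot of an equation (L), one group is $\{e_i^+:i\in I\}\cup\{e_i^-:i\in I'\}$. A second group is obtained by exchanging the signs.
- In the slot of an equation (P), each of $e_i^+$ and $e_i^-$ is a group by itself.
- In every slot, each active pair not yet mentioned forms a group.

A group is served by one demand terminal. Its window is the closure of the slot, and its rate is the sum of the nominal rates in the group. The groups for (P) are an exception. There, $e_i^\pm$ is served by two terminals, with rate $1\pm\lambda$ in the first half of the slot and rate $1\mp\lambda$ in the second half.

Let $K_M$ and $K_Z$ be the sets of supply terminals of memory and zoom pairs, and let $K_D$ be the set of demand terminals. Define

$$\ell^*(\theta):=\begin{cases}\theta&\text{if }0\leqslant\theta<1,\\ Y&\text{if }1\leqslant\theta<r+1,\\ r+2-\theta&\text{if }r+1\leqslant\theta<r+2,\\ 0&\text{otherwise.}\end{cases}$$

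In each slot, the demand rates add up to the sum of the nominal rates of all active arcs. Therefore

$$\sum_{v\in K_Z}R_v(\theta)+\sum_{v\in K_M}R_v(\theta-1)-\sum_{v\in K_D}R_v(\theta)=2\zeta\,\ell^*(\theta).\tag{3}$$

In particular, total supply and total demand are equal. We take this number as $D$.

*Source and sink.* Let $k$ be the number of terminals. All amounts are at least $b_0:=\min\{1/4,\,2/r,\,2(Y-1)\}$. Choose an integer

$$L>H+\frac{(3H+1)\,k^2D}{\mu\,b_0\,(1-\beta)}\qquad\text{and set}\qquad T:=2L+H+3.\tag{4}$$

Each terminal $v$ receives a *valve* and a *long arc*. The valve has fixed transit time $1$, and its capacity is the rate of $v$. The long arc is uncapacitated and follows the law with threshold $b_v$.

- For a supply terminal, the long arc leads from $s$ to a new node $v$ and has free-flow time $L+a_v$. The valve leads from $v$ to the tail of the pair.
- For a demand terminal, an uncapacitated *link* with fixed transit time $1$ leads from the head of each arc it serves to a new node $v$. The valve leads from $v$ to a new node $v'$. The long arc leads from $v'$ to $t$ and has free-flow time $L+H-a_v'$.

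Every $s$-$t$-path thus consists of a long arc, a valve, an arc of a pair, a link, a valve, and a long arc.

Inside the network we use *local time*. It is obtained by subtracting $L$ at supply nodes, $L+1$ at tails and heads of pairs, $L+2$ at demand nodes $v$, and $L+3$ at the nodes $v'$. In local time, valves and links are traversed instantaneously. All times below are local unless they are called absolute.

**3.3. From solutions to flows.**

LEMMA 3.2. *If the signal system has a solution, then there is a flow of value $D$ with time horizon $T$.*

*Proof.* At absolute time $0$, put $b_v$ units on the long arc of each supply terminal $v$. They arrive at time $a_v$ and pass the valve according to the schedule $R_v$.

Send flow into $e_i^\pm$ at rate $1\pm\xi_i(\theta\bmod1)$ during $[0,N)$. This rate is nonnegative and has integral one over a period. The load therefore never exceeds one, and the transit time is one. At time $p+\theta$ in slot $p$, the outflow rate is $1\pm\xi_i(\theta)$.

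Now consider an equation (Z). Send flow into $z^\pm$ at rate $1\pm\xi_i(\theta)$ during $[0,1)$, add a packet of size $Y-1$ at time $1$, and continue during $(1,r+1)$ at rate

$$\frac1r\Big(1\pm\xi_i\Big(\frac{\theta-1}{r}\Big)\Big).\tag{5}$$

We claim that (1) holds with speed $1/r$ on $[1,r+1)$ and speed $1$ at all other times. With these speeds, a unit entering at time $\nu\in[0,1)$ leaves at time $1+r\nu$. So (5) is also the outflow rate, and the load remains $Y$ on $[1,r+1)$. The packet leaves at time $r+1$. A unit entering at time $1+r\nu$, with $0<\nu<1$, leaves at time $r+1+\nu$. Outside $[1,r+1)$ the load is at most one, which proves the claim. At time $r+1+\theta$ in slot $r+1$, the outflow rate is $1\pm\xi_i(\theta)$.

By the equations of the system, the outflow rate of each group equals the rate of the terminal serving it. For example, at time $c+1+\theta$ the group $\{z^+,e_j^-\}$ delivers

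$$\frac1r+\frac1r\,\xi_i\Big(\frac{c+\theta}{r}\Big)+1-\xi_j(\theta)=\frac1r+1.$$

The packets go to their packet terminals. Thus each demand terminal $v$ passes $b_v$ units through its valve by time $a_v'$. The load of its long arc does not exceed the threshold, so these units reach $t$ by absolute time $T$. ∎

**3.4. From flows to solutions.** Consider an arbitrary flow of value $D$ with time horizon $T$. Let $F_v(\theta)$ be the amount that has passed the valve of terminal $v$ by time $\theta$, and let $m_v:=F_v(\infty)$. Put

$$\delta:=\max_v\,(m_v-b_v),\qquad z_v:=\frac{(L-H)(1-\beta)}{D}\,\max\{0,m_v-b_v\}.$$

Both the $m_v$ and the $b_v$ sum to $D$ on the supply side, and also on the demand side. Hence $\delta\geqslant0$ and $m_v\geqslant b_v-k\delta$ for all $v$.

We first show that a terminal which exceeds its amount loses a lot of time.

LEMMA 3.3. *We have $z_v\leqslant H$ for all terminals, and*

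$$F_v(\theta)\leqslant R_v(\theta-z_v)+\delta\quad(v\in K_M\cup K_Z),\qquad F_v(\theta)\geqslant R_v(\theta+z_v)-k\delta\quad(v\in K_D).$$

*Proof.* Every long arc takes at least $L$ time. Hence all flow passes the valves, pairs, and links within the local time interval $[0,H]$.

It follows that no flow enters a long supply arc after absolute time $H$, and none leaves it before absolute time $L$. In the same way, no flow enters a long demand arc after absolute time $L+H+3$, and none leaves it before absolute time $2L+3$. In both cases, all $m_v$ units are on the long arc together for a period of length $L-H$.

Suppose that $m_v>b_v$, and let $y:=m_v/b_v$. During this period, the ratio of the speed to the free-flow speed is

$$\frac{g(y)}{y}\leqslant1-(1-\beta)\frac{m_v-b_v}{m_v}\leqslant1-(1-\beta)\frac{m_v-b_v}{D}.$$

Every unit on the arc therefore needs at least $z_v$ more than the free-flow time. For $m_v\leqslant b_v$ this statement is trivial.

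Consequently, no flow passes a supply valve before time $a_v+z_v$, and all flow passes a demand valve by time $a_v'-z_v$. If $z_v>0$, some flow does pass the valve within $[0,H]$, so $z_v\leqslant H$. The two inequalities now follow from the capacity of the valve and from $b_v-k\delta\leqslant m_v\leqslant b_v+\delta$. ∎

The next lemma shows that the zoom arcs cannot make up for any loss of time.

LEMMA 3.4. *Every flow of value $D$ with time horizon $T$ has the following properties.*

(a) *$F_v=R_v$ for every terminal $v$, and no flow waits at a tail or head of a pair or at a demand node $v$.*

(b) *Every memory arc satisfies $B_e(\theta)=A_e(\theta-1)$, and its load is at most one.*

(c) *Every zoom arc has load $Y$ during $[1,r+1)$ and load at most one at all other times.*

*Proof.* Let $\Lambda(\theta)$ be the total load of the zoom arcs. We use three consequences of flow conservation and (2).

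- The cumulative inflow of the zoom arcs is at most $\sum_{K_Z}F_v(\theta)$.
- The cumulative outflow of the memory arcs is at most their cumulative inflow at time $\theta-1$, which is at most $\sum_{K_M}F_v(\theta-1)$.
- The cumulative outflow of all pairs is at least $\sum_{K_D}F_v(\theta)$.

Together they give

$$\Lambda(\theta)\leqslant\sum_{v\in K_Z}F_v(\theta)+\sum_{v\in K_M}F_v(\theta-1)-\sum_{v\in K_D}F_v(\theta).\tag{6}$$

Let $v_0$ be a terminal attaining $\delta$, and write $R:=R_{v_0}$ and $z:=z_{v_0}$. Define $Q(\theta)$ as

$$R(\theta)-R(\theta-z),\qquad R(\theta-1)-R(\theta-1-z),\qquad\text{or}\qquad R(\theta+z)-R(\theta),$$

according to whether $v_0$ lies in $K_Z$, $K_M$, or $K_D$. This function is nonnegative, vanishes outside $W:=[-H,2H]$, and has integral $b_{v_0}z\geqslant b_0z$. By (3), (6), Lemma 3.3, and the monotonicity of the schedules,

$$\Lambda(\theta)-2\zeta\,\ell^*(\theta)\leqslant k^2\delta-Q(\theta).\tag{7}$$

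Let $\rho(\theta):=\mu$ on $[1,r+1)$ and $\rho(\theta):=1$ elsewhere. By Definition 2.1, each zoom arc satisfies

$$g(\ell_e(\theta))\leqslant g(\ell^*(\theta))+\rho(\theta)\big(\ell_e(\theta)-\ell^*(\theta)\big).\tag{8}$$

On $[1,r+1)$, equality means $\ell_e(\theta)=Y$. Elsewhere, (8) reads $g(\ell_e)\leqslant\ell_e$, and equality means $\ell_e(\theta)\leqslant1$.

We sum (8) over the zoom arcs and integrate over $W$. By (2), the left-hand side becomes $\sum_{K_Z}m_v$. On the right-hand side,

$$2\zeta\int g(\ell^*(\theta))\,d\theta=2\zeta\Big(\frac12+r\cdot\frac Yr+\frac12\Big)=\sum_{v\in K_Z}b_v.$$

Using (7) and $\mu\leqslant\rho\leqslant1$, we obtain

$$-k^2\delta\;\leqslant\;\sum_{v\in K_Z}(m_v-b_v)\;\leqslant\;\int_W\rho\,(\Lambda-2\zeta\ell^*)\,d\theta\;\leqslant\;3Hk^2\delta-\mu b_0z.\tag{9}$$

Since $z=(L-H)(1-\beta)\delta/D$, the choice of $L$ in (4) forces $\delta=0$.

Thus $m_v=b_v$ and $z_v=0$ for all $v$, and all terms in (9) vanish. By (7), the integrand in (9) is nonpositive, so it is zero almost everywhere. Consequently, each inequality used in (6), (7), and (8) is an equality almost everywhere on $W$. Right-continuity extends these equalities to the interior of $W$, which contains all times at which flow is present in this part of the network.

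This proves (a), (c), and the first statement of (b). For a memory arc, that statement and (2) give $\int\ell_e=A_e(\infty)=\int g(\ell_e)$. Since $g(y)\leqslant y$, with strict inequality for $y>1$, the load is at most one. ∎

THEOREM 3.5. *The network constructed from a signal system satisfies $T^*\geqslant T$, with equality if and only if the system has a solution. In every flow of value $D$ with time horizon $T$, the inflow rate of $e_i^+$ during $[0,1)$ is $1+\xi_i$, where the $\xi_i$ form a solution.*

*The digraph, $D$, and $T$ depend only on the shape of the system. The parameters affect only the capacities of some valves and the thresholds of some long arcs.*

*Proof.* Consider a flow of value $D$ with time horizon $T$, and apply Lemma 3.4.

By (a), each memory pair receives flow at total rate $2$ during $[0,N)$. Its inflow rates during $[0,1)$ can therefore be written as $1\pm\xi_i$, with $\xi_i$ measurable and $|\xi_i|\leqslant1$. By (b), the two loads sum to $2$ during $[1,N]$, and neither exceeds $1$. So both equal $1$.

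At time $1$, this shows that $\xi_i$ has integral zero. During $[1,N]$, it shows that the inflow rate equals the outflow rate, which is the inflow rate one time unit earlier. Hence $e_i^\pm$ has outflow rate $1\pm\xi_i(\theta)$ at time $p+\theta$ in every slot $p$.

Similarly, a zoom pair has inflow rates $1\pm\tilde\xi$ during $[0,1)$ for some function $\tilde\xi$. By (c), its speed is $1/r$ on $[1,r+1)$ and $1$ otherwise. Its outflow rates on $(1,r+1)$ are thus given by (5) with $\tilde\xi$ in place of $\xi_i$. The loads are constant there, so these are also the inflow rates. It follows that the outflow rates at time $r+1+\theta$ in slot $r+1$ are $1\pm\tilde\xi(\theta)$.

By (a), each demand node receives flow exactly according to its schedule, and nothing waits at the heads. At almost every time in a slot, only one of the terminals serving a given active arc receives flow, namely the terminal of its current group. The outflow rate of each group therefore equals the rate of that terminal.

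For the zoom pair of an equation (Z), slot $r+1$ now gives $\tilde\xi=\xi_i$, and slot $c+1$ gives the equation itself. The slots after $r+1$ give the equations (L) and (P). So the $\xi_i$ form a solution.

Moreover, by (a), flow passes each demand valve until the end of its window. The last flow thus reaches $t$ exactly at absolute time $T$, and no smaller time horizon is possible. Together with Lemmas 2.2 and 3.2, this proves the first assertion. The statements on the shape and the parameters follow from the construction. ∎

## 4. Complexity results.

We use the theorem of Davis, Putnam, Robinson, and Matiyasevich [6, 16] in the following form, where $\mathbb N$ includes zero. For every recursively enumerable set $U\subseteq\mathbb N$, there is a polynomial $P$ with integer coefficients such that

$$n\in U\iff P(n,x_1,\dots,x_d)=0\ \text{ for some }x_1,\dots,x_d\in\mathbb N.$$

We first describe signals that tabulate infinitely many values of given polynomials. Let $q\geqslant2$ be a power of $r$. Let $f=(f_1,\dots,f_m)$ be a list of integer polynomials in $x=(x_0,\dots,x_{q-1})$ which contains all monomials up to the largest degree occurring in it.

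For $c=1,\dots,q-1$, increasing $x_c$ by one transforms $f(x)$ into $M_cf(x)$ for some integer matrix $M_c$. Choose a rational $\gamma\in(0,1]$ with $\gamma\|M_c\|_\infty\leqslant1$ for all $c$, where the norm is the maximum absolute row sum. For a starting point $\bar x\in\mathbb N^q$, let $C:=\|f(\bar x)\|_\infty\geqslant1$.

Consider the following equations for a signal $\sigma$ and a vector $\xi$ of $m$ signals:

$$\begin{aligned}\sigma(\theta/q)&=\omega(\theta),&\xi(\theta/q)&=\omega(\theta)f(\bar x)/C,\\ \sigma\big((c+\theta)/q\big)&=\sigma(\theta),&\xi\big((c+\theta)/q\big)&=\gamma M_c\,\xi(\theta)\qquad(c=1,\dots,q-1).\end{aligned}\tag{10}$$

Each component of a right-hand side in the first line has the form $2\lambda\omega$ with $|\lambda|\leqslant1/2$. Thus Observation 3.1 applies, and $\bar x$ affects only the parameters.

For a word $w$ over $\{1,\dots,q-1\}$, define $\varphi_w:[0,1)\to[0,1)$ recursively. For the empty word, $\varphi_w(\theta):=\theta/q$, and $\varphi_{cw}(\theta):=(c+\varphi_w(\theta))/q$. The image $I_w$ of $\varphi_w$ consists of the numbers whose expansion in base $q$ begins with $w$, followed by the digit $0$. These intervals are disjoint and cover almost all of $[0,1)$. Let $x^w$ be obtained from $\bar x$ by increasing each coordinate $x_c$ by the number of occurrences of $c$ in $w$.

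We call a function $\psi$ on $[0,1)$ *balanced* if each composition $\psi\circ\varphi_w$ is a constant multiple of $\omega$. Up to a null set, each interval $[c/q,(c+1)/q)$ is a union of intervals $I_w$. A bounded balanced function therefore satisfies the integral condition in Observation 3.1(b).

LEMMA 4.1. *Up to null sets, the equations* (10) *have exactly one solution, namely*

$$\sigma(\varphi_w(\theta))=\omega(\theta),\qquad\xi(\varphi_w(\theta))=\omega(\theta)\,\gamma^{|w|}f(x^w)/C.\tag{11}$$

*All its components are balanced and take values in $[-1,1]$.*

*Proof.* The first line of (10) is (11) for the empty word. The second line is the step from $w$ to $cw$. There are only countably many words, so the exceptional null sets do not matter. The bound on the values follows by induction from the choice of $C$ and $\gamma$. ∎

THEOREM 4.2. *For every two-regime law there are an acyclic digraph $G$, a rational demand $D$, and an integer $T$ such that the following problem is undecidable. Given capacities in $\mathbb Q_{>0}\cup\{\infty\}$ and transit time functions on $G$, each of which is a positive rational constant or follows the law with rational free-flow time and threshold, decide whether $T^*\leqslant T$.*

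*For continuous, nondecreasing, semialgebraic functions $\hat\tau_e:[0,\infty)\to(0,\infty)$, with uncapacitated arcs allowed,* QUICKEST FLOW *is $\Pi_1$-complete.*

*Proof.* Let $U$ be the halting set, and let $P(x_0,\dots,x_{q-1})$ represent it, with $x_0$ in the role of $n$. By adding unused variables we may assume that $q$ is a power of $r$. Take a list $f$ as above with $f_1=P^2-1$.

For an input $n$, set $\bar x:=(n,0,\dots,0)$. Add to (10) one more unknown signal $\psi$ and the equation

$$\psi=\sigma-\xi_1.$$

By Lemma 4.1, the only candidate is the balanced function given by

$$\psi(\varphi_w(\theta))=\omega(\theta)\Big(1-\gamma^{|w|}\big(P(x^w)^2-1\big)/C\Big).$$

If $P(x^w)\neq0$, the second factor lies in $[0,1]$. If $P(x^w)=0$, it exceeds one. The points $x^w$ range over $\{n\}\times\mathbb N^{q-1}$, and every interval $I_w$ has positive length. Hence $|\psi|\leqslant1$ almost everywhere if and only if $n\notin U$.

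By Observation 3.1, we obtain a signal system that is solvable if and only if $n\notin U$. Its shape is independent of $n$, and its parameters are computable from $n$. Theorem 3.5 turns it into an instance with fixed $G$, $D$, and $T$ such that $T^*\leqslant T$ if and only if $n\notin U$.

The last assertion follows from this reduction for the law $\max\{1,\sqrt y\}$, together with Corollary 2.4. ∎

By Corollary 2.4, Theorem 4.2 remains true if packets are forbidden and $T^*$ is the infimum over flows with bounded rates. Moreover, by Lemma 2.2 and the monotonicity of $T^*$ in $D$, we have $T^*\leqslant T$ exactly if at least $D$ units can be sent within time $T$. The decision version of the maximum flow over time problem is therefore undecidable as well.

We turn to the structure of optimal solutions. Call a flow *computable* if there is an algorithm that, given an arc $e$ and rationals $\theta$ and $\varepsilon>0$, returns $A_e(\theta)$ with error at most $\varepsilon$. The algorithm may be designed for the particular instance.

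THEOREM 4.3. *For every two-regime law there is an acyclic network, with arcs of the kind described in Theorem* 4.2 *and a rational demand, in which $T^*$ is an integer and no quickest flow is computable.*

*Proof.* There are disjoint recursively enumerable sets $U_1,U_2\subseteq\mathbb N$ such that no decidable set contains $U_1$ and is disjoint from $U_2$; see [20]. Represent them by polynomials $P_1,P_2$ in $x_1,\dots,x_{q-1}$, with $x_1$ in the role of $n$ and $q$ a power of $r$. Take a list $f$ with $f_1=2P_1^2-1$ and $f_2=2P_2^2-1$, and let $\bar x:=0$.

Add to (10) three unknown signals $\eta,\psi_1,\psi_2$ and the equations

$$\begin{gathered}\eta\big((c+\theta)/q\big)=\gamma\,\eta(\theta)\qquad(c=2,\dots,q-1),\\ \psi_1=\sigma-(\xi_1+\eta)/2,\qquad\psi_2=\sigma-(\xi_2-\eta)/2.\end{gathered}\tag{12}$$

We first exhibit a solution. Let $\chi(n):=1$ for $n\in U_1$ and $\chi(n):=-1$ otherwise, and set

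$$\eta(\varphi_w(\theta)):=\omega(\theta)\,\gamma^{|w|}\chi(x_1^w)/C.$$

This satisfies the first line of (12). Since $U_1$ and $U_2$ are disjoint, both $f_1(x)+\chi(x_1)$ and $f_2(x)-\chi(x_1)$ are nonnegative on $\mathbb N^q$. Together with $|\xi_1|,|\xi_2|,|\eta|\leqslant1$, this shows that $\psi_1$ and $\psi_2$ take values in $[-1,1]$. All these functions are balanced. By Observation 3.1 and Theorem 3.5, the corresponding network has $T^*=T$.

Now take any quickest flow in this network. By Theorem 3.5, it determines signals satisfying (10) and (12). Write $1^n$ for the word consisting of $n$ letters $1$, and let $J_n:=\varphi_{1^n}([0,1/2))$.

If $n\in U_1$, there is a word $w$ over $\{2,\dots,q-1\}$ with $P_1(x^{w1^n})=0$. For almost every $\theta<1/2$, we get from (11), (12), and $\psi_1\leqslant1$ that

$$\gamma^{|w|}\,\eta(\varphi_{1^n}(\theta))=\eta(\varphi_{w1^n}(\theta))\geqslant-\xi_1(\varphi_{w1^n}(\theta))=\gamma^{|w|+n}/C.$$

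Thus $\eta\geqslant\gamma^n/C$ almost everywhere on $J_n$. If $n\in U_2$, the same argument with $\psi_2$ gives $\eta\leqslant-\gamma^n/C$ almost everywhere on $J_n$.

One memory arc has inflow rate $1+\eta$ during the local time interval $[0,1)$. If the flow were computable, we could therefore compute, for every $n$, a rational approximation of $\int_{J_n}\eta$ with error less than $\gamma^n|J_n|/C$. The set of all $n$ for which this approximation is positive would be decidable, contain $U_1$, and be disjoint from $U_2$. This is a contradiction. ∎

## 5. Concluding remarks.

For the transit time functions considered here, Lemma 2.3 yields flows of a simple form that are arbitrarily close to optimal, whereas exact optimization is impossible. In a "no"-instance of Theorem 4.2, the difference $T^*-T$ is positive. It has no positive lower bound that is computable from the instance, since Corollary 2.4 would otherwise decide the problem. Our results thus say nothing new about the best approximation ratio attainable in polynomial time.

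The construction uses two features that we have not been able to remove. The first is the range of constant speed, in which a signal can be put on an arc without changing the speed. The standard function of the U.S. Bureau of Public Roads is strictly increasing and is not covered by Definition 2.1. The second is the use of uncapacitated arcs, which allows a packet to change the speed instantaneously. It remains open whether QUICKEST FLOW is undecidable when all nonconstant transit time functions are strictly increasing, or when all capacities are finite.

## REFERENCES

[1] N. BAUMANN AND E. KÖHLER, *Approximating earliest arrival flows with flow-dependent transit times*, Discrete Appl. Math., 155 (2007), pp. 161–171.

[2] T. BLÄSIUS, A. FEILHAUER, AND J. WESTENFELDER, *Dynamic flows with time-dependent capacities*, preprint, arXiv:2302.07657, 2023.

[3] V. D. BLONDEL AND J. N. TSITSIKLIS, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett., 41 (2000), pp. 135–140.

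[4] R. E. BURKARD, K. DLASKA, AND B. KLINZ, *The quickest flow problem*, Z. Oper. Res., 37 (1993), pp. 31–58.

[5] I. DAUBECHIES AND J. C. LAGARIAS, *Two-scale difference equations II. Local regularity, infinite products of matrices and fractals*, SIAM J. Math. Anal., 23 (1992), pp. 1031–1079.

[6] M. DAVIS, *Hilbert's tenth problem is unsolvable*, Amer. Math. Monthly, 80 (1973), pp. 233–269.

[7] D. DRESSLER AND M. SKUTELLA, *An FPTAS for flows over time with aggregate arc capacities*, in Approximation and Online Algorithms, Lecture Notes in Comput. Sci. 6534, Springer, Berlin, 2011, pp. 106–117.

[8] L. FLEISCHER AND M. SKUTELLA, *Quickest flows over time*, SIAM J. Comput., 36 (2007), pp. 1600–1630.

[9] L. R. FORD AND D. R. FULKERSON, *Constructing maximal dynamic flows from static flows*, Oper. Res., 6 (1958), pp. 419–433.

[10] D. GAMARNIK AND D. KATZ, *On deciding stability of multiclass queueing networks under buffer priority scheduling policies*, Ann. Appl. Probab., 19 (2009), pp. 2008–2037.

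[11] A. HALL, S. HIPPLER, AND M. SKUTELLA, *Multicommodity flows over time: Efficient algorithms and complexity*, Theoret. Comput. Sci., 379 (2007), pp. 387–404.

[12] A. HALL, K. LANGKAU, AND M. SKUTELLA, *An FPTAS for quickest multicommodity flows with inflow-dependent transit times*, Algorithmica, 47 (2007), pp. 299–321.

[13] B. HOPPE AND É. TARDOS, *The quickest transshipment problem*, Math. Oper. Res., 25 (2000), pp. 36–62.

[14] B. KLINZ AND G. J. WOEGINGER, *Minimum-cost dynamic flows: The series-parallel case*, Networks, 43 (2004), pp. 153–162.

[15] E. KÖHLER AND M. SKUTELLA, *Flows over time with load-dependent transit times*, SIAM J. Optim., 15 (2005), pp. 1185–1202.

[16] Y. V. MATIYASEVICH, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

[17] V. MELKONIAN, *Flows in dynamic networks with aggregate arc capacities*, Inform. Process. Lett., 101 (2007), pp. 30–35.

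[18] A. PAZ, *Introduction to Probabilistic Automata*, Academic Press, New York, 1971.

[19] M. B. POUR-EL AND I. RICHARDS, *A computable ordinary differential equation which possesses no computable solution*, Ann. Math. Logic, 17 (1979), pp. 61–90.

[20] H. ROGERS, JR., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.

[21] A. SALOMAA AND M. SOITTOLA, *Automata-Theoretic Aspects of Formal Power Series*, Springer, New York, 1978.

[22] A. TARSKI, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, Berkeley, CA, 1951.
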